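\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{The Uniformly Truncated Exponential:\\ A Short Proof of Asymptotic Normality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Exponential durations begin at Uniform dates and are recorded only if they end
inside an observation window. Wei{\ss}bach and Wied showed, by the theory of
M-estimation, that the maximum likelihood estimator of the hazard is consistent
and asymptotically normal. We prove their theorem, under the same assumptions,
directly from the central limit theorem. The estimating function is a sum of
observed durations, each centred at its model mean, and its slope is a multiple
of a variance. The distribution function of the estimator can therefore be read
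off from the sign of this sum. The argument needs no explicit moments, no
preliminary proof of consistency, no Taylor remainder and no bound on the
probability of a boundary maximum. It also gives the standard error in closed
form.
\end{abstract}

\section{Introduction}

An insolvency register lists the companies that failed during a few years and is
silent about all others. The divorce statistics of one year treat marriages in
the same way. Such data omit durations that ended too early as well as those that
end too late, and they do not tell how many are missing. One has to distinguish a
\emph{latent sample}, of unknown size $n$, from the \emph{observed data}, of
random size $M$.

Maximum likelihood for an Exponential distribution truncated at a fixed point was
studied by Deemer and Votaw (1955), and the large sample theory of exponential
families under simple random sampling is classical (see e.g.\ Berk, 1972). For
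the register design with Uniform birth dates, Wei{\ss}bach and Wied (2022),
henceforth WW, eliminate $n$ from a Poisson likelihood. Their main result is that
the estimator so obtained is consistent and asymptotically normal (WW, Theorems 1
and 2). They verify, by explicit calculation, the conditions of Lemma 5.10 and
Theorem 5.41 in van der Vaart (1998). Later work extends the model to dependent
truncation (Toparkus and Wei{\ss}bach, 2025) and to censoring (Sieg et al.,
2025), again by applying first a general consistency theorem and then a general
normality theorem. Closest to our starting point are Toparkus and Wei{\ss}bach,
who recognise the estimating function as the score of the truncated density and
prove the information equality.

Here we compute the limiting distribution function directly. Two classical ideas
are used: the first two derivatives of the logarithm of a Laplace transform give
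a mean and a variance, and the zero of a monotone estimating function can be
located by the sign of that function (Huber, 1964; Serfling, 1980, Sect.~7.2).
Our contribution is to show that, in this model, they replace the entire
verification. The reason is that a change of the parameter shifts the estimating
function by a deterministic multiple of $M/n$. The only limit theorems we use are
the law of large numbers (LLN) for Bernoulli variables, the central limit theorem
(CLT) for bounded i.i.d.\ variables and Slutsky's lemma.

\section{Model and Result}

The model and the estimator are those of WW.

\subsection{Sample Selection}

Let $(\widetilde X_j,\widetilde T_j)$, $j=1,\dots,n$, be i.i.d., where
$\widetilde X_j$ is the duration of unit $j$ and $\widetilde T_j$ is the time
from its birth to the start of the study. The lengths $G$ of the birth period and
$s$ of the observation period are known, positive and finite. The assumptions
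are:
\begin{itemize}
\item[(A1)] The parameter space is $\Theta=[\varepsilon,1/\varepsilon]$, with
  $0<\varepsilon<1$.
\item[(A2)] $\widetilde X_j\sim Exp(\theta_0)$ with
  $\varepsilon<\theta_0<1/\varepsilon$, and $\widetilde T_j\sim Uni[0,G]$.
\item[(A3)] $\widetilde X_j$ is independent of $\widetilde T_j$.
\item[(A4)] Unit $j$ is observed exactly when $(\widetilde X_j,\widetilde T_j)$
  lies in
  \[ D:=\{(x,t): 0<t\le G,\ t\le x\le t+s\}. \]
\end{itemize}
Let $I_j$ be the indicator that unit $j$ is observed, and $M:=\sum_{j=1}^n I_j$.
For $\theta>0$ put
\begin{equation}\label{c}
c(\theta):=\int_D e^{-\theta x}\,dx\,dt
=\frac{(1-e^{-\theta s})(1-e^{-\theta G})}{\theta^2},
\qquad \alpha_\theta:=\frac{\theta}{G}\,c(\theta).
\end{equation}
A latent unit has density $\theta_0e^{-\theta_0x}/G$ on $[0,\infty[\,\times[0,G]$.
Hence it is observed with probability $\alpha_{\theta_0}>0$ and, given that it is
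observed, has the density $f_{\theta_0}$ of the next definition.

\begin{definition}\label{deff}
Let $f_\theta(x,t):=e^{-\theta x}/c(\theta)$ on $D$, and zero elsewhere. Write
$\mu(\theta)$ and $v(\theta)$ for the mean and the variance of the coordinate $x$
under $f_\theta$.
\end{definition}

A dot denotes the derivative in $\theta$.

\begin{lemma}\label{mean}
For $\theta>0$ one has $\mu(\theta)=1/\theta-\dot\alpha_\theta/\alpha_\theta$ and
$\dot\mu(\theta)=-v(\theta)<0$.
\end{lemma}

\begin{proof}
As $D$ is bounded, we may differentiate under the integral in \eqref{c}. So
$-\dot c/c$ and $\ddot c/c$ are the first two moments of $x$ under $f_\theta$.
Thus $\mu=-\dot c/c=1/\theta-\dot\alpha_\theta/\alpha_\theta$ and
$\dot\mu=(\dot c/c)^2-\ddot c/c=-v$. A variable with a density is not constant,
so $v>0$.
\end{proof}

\subsection{Estimator and Confidence Interval}

For observed durations $x_1,\dots,x_m$, the approximate likelihood of WW is
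proportional to $(n\theta)^m\exp(-\theta\sum_i x_i-n\alpha_\theta)$ (see
Section~\ref{lik}). Inserting the maximiser $m/\alpha_\theta$ for $n$ and
differentiating the negative logarithm leads to their estimating function
$\Psi_n(\theta):=n^{-1}\sum_{j=1}^n\psi_\theta(\widetilde X_j,\widetilde T_j)$,
where
\begin{equation}\label{psi}
\psi_\theta(\widetilde X_j,\widetilde T_j)
:=I_j\Bigl(\widetilde X_j-\frac1\theta+\frac{\dot\alpha_\theta}{\alpha_\theta}\Bigr)
=I_j\bigl(\widetilde X_j-\mu(\theta)\bigr).
\end{equation}
The second form is due to Lemma~\ref{mean}. It shows that $\Psi_n$ is continuous
and strictly increasing whenever $M\ge1$. In that event the estimator
$\hat\theta$ is $\varepsilon$ if $\Psi_n>0$ throughout $\Theta$, it is
$1/\varepsilon$ if $\Psi_n<0$ throughout $\Theta$, and otherwise it is the unique
zero of $\Psi_n$ in $\Theta$. For $M=0$ it may be given any value in $\Theta$.

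Three properties can be read off from \eqref{psi}, as is spelt out in
Appendix~\ref{appA}. We abbreviate $J:=\alpha_{\theta_0}v(\theta_0)>0$ and omit
the argument $(\widetilde X_j,\widetilde T_j)$ in expectations.

\begin{lemma}\label{props}
Under (A1)--(A4):
\begin{itemize}
\item[(i)] $E(\psi_{\theta_0})=0$ and
  $E(\psi_{\theta_0}^2)=E(\dot\psi_{\theta_0})=J$.
\item[(ii)] $\Psi_n(\theta)=\Psi_n(\theta_0)+\frac Mn\,[\mu(\theta_0)-\mu(\theta)]$
  for all $\theta\in\Theta$.
\item[(iii)] If $M\ge1$ and $\varepsilon<\theta<1/\varepsilon$, then
  $\hat\theta\le\theta$ if and only if $\Psi_n(\theta)\ge0$.
\end{itemize}
\end{lemma}

The following statement contains Theorems 1 and 2 of WW.

\begin{theorem}\label{main}
Under (A1)--(A4), as $n\to\infty$, one has $\hat\theta\stackrel{p}{\to}\theta_0$
and
\[
\sqrt n\,(\hat\theta-\theta_0)\stackrel{d}{\to}N(0,\sigma^2),\qquad
\sigma^2:=\frac{E(\psi_{\theta_0}^2)}{[E(\dot\psi_{\theta_0})]^2}
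=\frac{1}{\alpha_{\theta_0}v(\theta_0)}.
\]
\end{theorem}

\begin{proof}
Fix $z\in\mathbb R$ and let $\theta_n:=\theta_0+z/\sqrt n$, which is interior to
$\Theta$ for large $n$. By Lemma~\ref{props}(ii),
\[
\sqrt n\,\Psi_n(\theta_n)
=\sqrt n\,\Psi_n(\theta_0)+\frac Mn\cdot\sqrt n\,[\mu(\theta_0)-\mu(\theta_n)].
\]
Here $\sqrt n\,\Psi_n(\theta_0)\stackrel{d}{\to}N(0,J)$ by the CLT and
Lemma~\ref{props}(i), $M/n\stackrel{p}{\to}\alpha_{\theta_0}$ by the LLN, and
$\sqrt n\,[\mu(\theta_0)-\mu(\theta_n)]\to z\,v(\theta_0)$ by Lemma~\ref{mean}.
Slutsky's lemma gives $\sqrt n\,\Psi_n(\theta_n)\stackrel{d}{\to}N(zJ,J)$. Since
$P\{M=0\}=(1-\alpha_{\theta_0})^n\to0$, Lemma~\ref{props}(iii) yields
\[
P\{\sqrt n\,(\hat\theta-\theta_0)\le z\}
=P\{\sqrt n\,\Psi_n(\theta_n)\ge0\}+o(1)\;\longrightarrow\;\Phi(z\sqrt J),
\]
with $\Phi$ the standard normal distribution function. The limit law is therefore
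$N(0,1/J)$, and $\sigma^2=J/J^2=1/J$ by Lemma~\ref{props}(i). Consistency follows
on dividing by $\sqrt n$.
\end{proof}

A formula for $v$ is needed only to compute the confidence interval. It is the
second derivative of $\log c$, so by \eqref{c}
\begin{equation}\label{v}
v(\theta)=\frac{2}{\theta^2}-\frac{s^2e^{-\theta s}}{(1-e^{-\theta s})^2}
-\frac{G^2e^{-\theta G}}{(1-e^{-\theta G})^2}.
\end{equation}
By continuity $Mv(\hat\theta)/n\stackrel{p}{\to}J$, and hence
$[Mv(\hat\theta)]^{1/2}(\hat\theta-\theta_0)\stackrel{d}{\to}N(0,1)$. For
$0<\gamma<1$, the interval
\begin{equation}\label{ci}
\hat\theta\pm\Phi^{-1}(1-\gamma/2)\,[Mv(\hat\theta)]^{-1/2}
\end{equation}
thus has asymptotic level $1-\gamma$, and it does not involve the unknown $n$.

\section{Likelihood Approximation}\label{lik}

Theorem~\ref{main} was proved for the exact model, in which $M$ is Binomial. The
Poisson likelihood served only to motivate \eqref{psi}. For completeness we
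derive it as well (WW, Theorem 3), by the standard calculation for finite Poisson
processes (see e.g.\ Reiss, 1993, Theorem 3.1.1). Let $\epsilon_y$ be the unit
mass at $y$.

\begin{definition}
Let $N_n^*:=\sum_{i=1}^Z\epsilon_{(X_i,T_i)}$, where $Z$ is Poisson with mean
$n\alpha_{\theta_0}$ and the points are i.i.d.\ with density $f_{\theta_0}$,
independently of $Z$. For a fixed $A>G+s$, let $N_0$ be formed in the same way
from a Poisson count with mean $A^2$ and Uniform points on $Q:=[0,A]^2\supset D$.
\end{definition}

\begin{theorem}\label{like}
The law of $N_n^*$ has a density $\ell$ with respect to the law of $N_0$. Its
value at $\sum_{i=1}^m\epsilon_{(x_i,t_i)}$ is
\[
\Bigl(\frac{n\theta_0}{G}\Bigr)^m
\exp\Bigl(-\theta_0\sum_{i=1}^m x_i\Bigr)\exp(A^2-n\alpha_{\theta_0})
\]
if all points lie in $D$, and zero otherwise.
\end{theorem}

Appendix~\ref{appB} contains the proof. The formula in the arXiv version of WW
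has an additional factor $A^{-2m}$, which comes from taking the intensity of
$N_0$ on $Q$ to be $A^2$ rather than $1$. That factor is free of the parameters
and does not affect the estimator.

The proof of Theorem~\ref{main} also covers data generated by $N_n^*$, with $Z$
in place of $M$. Indeed, $n\Psi_n(\theta_0)=\sum_{i=1}^Z(X_i-\mu(\theta_0))$ is
then distributed as a sum of $n$ i.i.d.\ compound Poisson variables with mean
zero and variance $J$, so that the ordinary CLT applies. Moreover
$Z/n\stackrel{p}{\to}\alpha_{\theta_0}$ and $P\{Z=0\}\to0$, while
Lemma~\ref{props}(ii) and (iii) hold for any data.

\section{Simulations and Applications Revisited}

The closed form of $\sigma^2$ can be checked against the Monte Carlo results
published in Table 1 of WW. For $G=24$, $s=3$ and $n=10^6$, with 1000
replications, the comparison is as follows.
\begin{center}
\begin{tabular}{lcccc}\hline
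$\theta_0$ & 0.005 & 0.01 & 0.05 & 0.1\\ \hline
$1/[\alpha_{\theta_0}v(\theta_0)]$, from \eqref{c} and \eqref{v}
  & 1.463 & 0.783 & 0.271 & 0.271\\
average estimate of $\sigma^2$ (WW) & 1.463 & 0.78 & 0.271 & 0.271\\
simulated $n\,Var(\hat\theta)$ (WW) & 1.498 & 0.745 & 0.265 & 0.276\\ \hline
\end{tabular}
\end{center}
For their data on insolvency, divorce and dementia, the standard error in
\eqref{ci}, evaluated at the rounded point estimates, is $0.00066$, $0.0082$ and
$0.00033$. Table 2 of WW reports $0.00067$, $0.0082$ and $0.0003$.

\section{Discussion}\label{disc}

The savings over the original proof have two sources. First, WW obtain
$E(\psi_{\theta_0})=0$ by integrating over $D$ and matching coefficients of
exponentials, and the positivity of \eqref{v} from the inequality
$ye^{-y/2}<1-e^{-y}$ for $y>0$. By Lemma~\ref{mean}, these two facts say that a
centred variable has mean zero and that a variance is positive. Second, we
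evaluate $\Psi_n$ only at deterministic points. An expansion at the random point
$\hat\theta$ requires consistency beforehand, a bound on $\ddot\psi_\theta$ and
an argument that boundary maxima are negligible. The equivalence in
Lemma~\ref{props}(iii) holds at the boundary too, and it removes all three
requirements.

The argument also has fewer steps than the two textbook routes that could be
adapted to the model. The usual proof for exponential families (van der Vaart,
1998, Sect.~4.2) would invert $\mu$, differentiate the inverse, show that the
observed average falls into $\mu(\Theta)$ with probability tending to one, and
apply the delta method to an average over a random number of terms. The general
form of Huber's argument uses a CLT for triangular arrays, because the summands
$\psi_{\theta_n}$ change with $n$. Here Lemma~\ref{props}(ii) reduces them to one
fixed i.i.d.\ sequence.

The method does rely on a scalar parameter and a monotone estimating function. It
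does not, as it stands, cover the two-parameter copula models of Toparkus and
Wei{\ss}bach (2025).

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Berk, R.H. (1972). Consistency and asymptotic normality of MLE's for
  exponential models. \emph{Annals of Mathematical Statistics} 43, 193--204.
\item Deemer, W.L. and Votaw, D.F. (1955). Estimation of parameters of truncated
  or censored exponential distributions. \emph{Annals of Mathematical
  Statistics} 26, 498--504.
\item Huber, P.J. (1964). Robust estimation of a location parameter.
  \emph{Annals of Mathematical Statistics} 35, 73--101.
\item Reiss, R.-D. (1993). \emph{A Course on Point Processes}. Springer, New
  York.
\item Serfling, R.J. (1980). \emph{Approximation Theorems of Mathematical
  Statistics}. Wiley, New York.
\item Sieg, F., Toparkus, A.-M. and Wei{\ss}bach, R. (2025). Censored lifespans
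  in a double-truncated sample: Maximum likelihood inference for the exponential
  distribution. arXiv:2504.16623.
\item Toparkus, A.-M. and Wei{\ss}bach, R. (2025). Testing truncation dependence:
  The Gumbel--Barnett copula. \emph{Journal of Statistical Planning and
  Inference} 234, 106194.
\item van der Vaart, A.W. (1998). \emph{Asymptotic Statistics}. Cambridge
  University Press, Cambridge.
\item Wei{\ss}bach, R. and Wied, D. (2022). Truncating the exponential with a
  uniform distribution. \emph{Statistical Papers} 63, 1247--1270. Numbering is
  quoted from arXiv:2005.12556.
\end{list}

\appendix

\section{Proof of Lemma \ref{props}}\label{appA}

For (i): The event $I_j=1$ has probability $\alpha_{\theta_0}$. Given this event,
$\widetilde X_j-\mu(\theta_0)$ has mean zero and variance $v(\theta_0)$, by
Definition~\ref{deff}. So \eqref{psi} gives $E(\psi_{\theta_0})=0$ and
$E(\psi_{\theta_0}^2)=J$. By Lemma~\ref{mean},
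$\dot\psi_{\theta_0}=I_jv(\theta_0)$, which also has mean $J$.

\noindent For (ii): Average
$\psi_\theta-\psi_{\theta_0}=I_j[\mu(\theta_0)-\mu(\theta)]$ over $j$.

\noindent For (iii): If $\hat\theta$ is a zero of $\Psi_n$, the claim follows
because $\Psi_n$ is strictly increasing. If $\Psi_n>0$ throughout $\Theta$, then
$\hat\theta=\varepsilon$ and both statements are true. If $\Psi_n<0$ throughout
$\Theta$, then $\hat\theta=1/\varepsilon$ and both are false. \qed

\section{Proof of Theorem \ref{like}}\label{appB}

Put $h:=n\alpha_{\theta_0}f_{\theta_0}$, which equals $n\theta_0e^{-\theta_0x}/G$
on $D$ and zero elsewhere. For $y\in Q^m$ write
$\nu_y:=\sum_{i=1}^m\epsilon_{y_i}$. The function in the theorem is
$\ell(\nu_y)=e^{A^2-n\alpha_{\theta_0}}\prod_{i=1}^m h(y_i)$. For any measurable
$g\ge0$, conditioning on the number of points gives
\begin{align*}
E[g(N_n^*)]
&=\sum_{m=0}^\infty\frac{e^{-n\alpha_{\theta_0}}}{m!}
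  \int_{Q^m}g(\nu_y)\prod_{i=1}^m h(y_i)\,dy\\
&=\sum_{m=0}^\infty\frac{e^{-A^2}A^{2m}}{m!}
  \int_{Q^m}g(\nu_y)\,\ell(\nu_y)\,\frac{dy}{A^{2m}}
 =E[g(N_0)\,\ell(N_0)].
\end{align*}
Hence $\ell$ is the required density. \qed

\end{document}
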